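# Risk Bounds for Penalized Estimators on Arbitrary Linear Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Barron, Birgé and Massart bounds the risk of a penalized minimum contrast estimator by the best compromise between approximation error and penalty. It requires coverings of the sieves in supremum norm or by brackets, and a penalty with a very large constant. We show that for convex contrasts and finite-dimensional linear sieves no covering assumption is needed. Exponential moments at each single point suffice, and the constants are small.

For maximum likelihood on linear spaces of square roots of densities we also study how small the penalty can be. Akaike's criterion, without any correction, satisfies the risk bound for every density, every sample size and every list of such sieves of subexponential size. Under a Lindeberg condition the minimal penalty is exactly one half of Akaike's. Without that condition it lies strictly between one half of Akaike's penalty and the whole of it. A robust version of the criterion, with Akaike's penalty, has a Hellinger bias term.

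*AMS subject classifications.* Primary 62G05, 62G07; secondary 60E15.

*Key words and phrases.* Model selection, Akaike's criterion, Minimal penalty, Sieves, Convex contrasts.

## 1 Introduction

Let $s$ be an unknown function, $\gamma_n$ an empirical contrast and $\{S_m\}$ a list of sieves with dimensions $D_m$. Barron, Birgé and Massart (1995), hereafter BBM, study the minimizer $\hat s$ of $\gamma_n(t)+pen(m)$ over $m$ and $t\in S_m$. Their Main Theorem (Theorem 7) yields

$$\mathbb E[d^2(s,\hat s)]\le C\inf_m\{\text{approximation error of }S_m+pen(m)\}. \tag{1.1}$$

Except for linear contrasts, it rests on their Assumption **M**, which asks for coverings of each sieve in supremum norm or by brackets. For maximum likelihood (their Theorem 1) the penalty must be a large multiple of $[L_m+\log(1+\bar r_m)]D_m/n$. Here $L_m\geq1$ accounts for the size of the list, and $\bar r_m$ compares the $\mathbb L^\infty$ and $\mathbb L^2$ structures of the sieve. The index $\bar r_m$ can be arbitrarily large. Even when it is bounded, the theorem does not reach the penalty $D_m/n$ of Akaike (1973).

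We improve this theorem for sieves contained in finite-dimensional linear spaces. Theorem 1 removes Assumption **M**, as well as independence, when the contrast is convex. Theorem 2, our principal result, concerns the likelihood. It proves (1.1) for Akaike's criterion with no condition on the basis, the density or the ratio $D_m/n$. Under a Lindeberg condition it allows the penalty $\theta D_m/n$ for any $\theta>1/2$, and the value $1/2$ cannot be lowered.

Minimal penalties are well understood in the Gaussian framework [Birgé and Massart (2007)]. For the likelihood, the threshold $1/2$ is due to Castellan (1999), who treats histograms with cells that are not too small and densities bounded away from zero [see Massart (2007), Section 7.3]. Castellan (2003) treats exponentials of piecewise polynomials, and Saumard (2010) and Saumard and Navarro (2018) give sharper results for histograms. These works rely on the local structure of the basis. The general theorem of Massart (2007, Theorem 7.11) uses bracketing entropy and an unspecified constant. Estimators built from tests [Birgé (2006), Baraud and Birgé (2018)] avoid brackets, but their penalties are far larger than Akaike's. We know of no earlier result that covers Akaike's criterion, or identifies the minimal penalty, on general linear sieves.

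For contrasts that are Lipschitz functions of a real number $t(x)$, with independent data, the contraction principle is known to make supremum norm coverings unnecessary [Bartlett, Bousquet and Mendelson (2005), Koltchinskii (2006)]. Theorem 1 uses no such structure. Its proof combines a comparison of Gibbs integrals, as in Audibert and Catoni (2010), with the shrinking of a convex set used by Blum and Kalai (1999). Compton et al. (2026) use a related volume argument to bound the local entropy of mixtures.

Two of our lemmas extend results known for the multinomial likelihood ratio: the bound of Agrawal (2020) on its Laplace transform, and its concentration around the mean [Bhatt and Pensia (2023)]. Such uniformity is not a general property of parametric models. In logistic regression the worst case is of order $D\log(en/D)$ [Chardon, Pathak and Zhivotovskiy (2026)].

Section 2 states the results and Section 3 gives examples and lower bounds. The theorems are proved in Section 4, using three lemmas whose proofs form Section 5.

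## 2 The framework and the main results

### 2.1 Sieves, weights and estimators

The list $\{S_m\}_{m\in\mathcal M}$ is countable and may depend on $n$. Each $S_m$ is a nonempty subset of a linear space $\bar S_m$ of dimension $D_m\ge1$. We are given weights $\Delta_m\ge0$ and a number $\Sigma\geq1$ such that

$$\sum_{m\in\mathcal M}e^{-\Delta_m}\le\Sigma .$$

Assumption **S** of BBM corresponds to $\Delta_m=L_mD_m$. The pair $(\hat m,\hat s)$ minimizes $\gamma_n(t)+pen(m)$ over $m\in\mathcal M$ and $t\in S_m$. We assume that it exists and is measurable. For an approximate minimizer, the tolerance is added to the infimum in the bounds. The letter $\kappa$ denotes numerical constants.

### 2.2 Convex contrasts

**Conv (Convexity)** *The point $s$ and all the sieves lie in a convex subset $\mathcal S$ of a normed space with distance $d$. The process $\gamma_n$ is real-valued on $\mathcal S$ and has convex paths. There are constants $\eta>0$ and $0<k'\le k''$ such that, for every $t\in\mathcal S$,*

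$$\mathbb E\,e^{n\eta[\gamma_n(s)-\gamma_n(t)]}\le e^{-n\eta k'd^2(s,t)},\qquad \mathbb E\,e^{n\eta[\gamma_n(t)-\gamma_n(s)]}\le e^{n\eta k''d^2(s,t)}. \tag{2.1}$$

**Theorem 1** *Assume* **Conv** *and*

$$pen(m)\ge\frac{(D_m+1)\log(8k''/k')+4\Delta_m}{n\eta}\quad\text{for all }m. \tag{2.2}$$

*Let $a=\inf_m\{k''d^2(s,S_m)+pen(m)\}$. Then*

$$\mathbb E\exp\left\{\frac{n\eta}5\left[\frac{k'}5d^2(s,\hat s)-a\right]\right\}\le\Sigma^{4/5},\qquad\text{hence}\qquad \mathbb E[d^2(s,\hat s)]\le\frac5{k'}\left[a+\frac{4\log\Sigma}{n\eta}\right].$$

**Comparison with the assumptions of BBM:** Let $\gamma_n(t)=n^{-1}\sum_i\gamma(Z_i,t)$ with independent $Z_i$. Suppose that for $t\in\mathcal S$ and all integers $j\ge2$,

$$k_1d^2(s,t)\le\mathbb E[\gamma_n(t)-\gamma_n(s)]\le k_2d^2(s,t),$$

$$\frac1n\sum_i\mathbb E|\gamma(Z_i,t)-\gamma(Z_i,s)|^j\le\frac{j!}2A^2(AB)^{j-2}d^2(s,t).$$

These are the bounds supplied by their assumptions **C'** and **Lip** for the pair $(s,t)$. By Bernstein's inequality, the log-Laplace transform of the centered sum at $\pm\eta$ is at most $n\eta^2A^2d^2(s,t)/[2(1-\eta AB)]$. Therefore (2.1) holds with

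$$\eta=k_1/(A^2+k_1AB),\qquad k'=k_1/2,\qquad k''=k_2+k_1/2 .$$

Nothing replaces Assumption **M**. For least squares, (2.2) charges less than $3.2(A^2+AB)/n$ per dimension, whereas condition (5.21) of BBM under $\mathbf M_{2,\infty}$ charges more than $5\cdot10^4A^2/n$. The functions $t$ may take their values in any normed space.

Convexity cannot simply be omitted. On $[0,1]$, with $s=0$ and $U$ uniform, the process $t^2-2\cdot\mathbf 1_{\{t=U\}}$ satisfies (2.1) for every $n$ and is minimized at $U$.

### 2.3 Maximum likelihood

We observe i.i.d. variables $X_1,\dots,X_n$ with density $s^2$ with respect to a $\sigma$-finite measure $\mu$, where $s\ge0$. Each $\bar S_m$ is a subspace of $\mathbb L^2(\mu)$, and $S_m$ is any set of nonnegative elements of $\bar S_m$ with norm one. The distance $d$ is that of $\mathbb L^2(\mu)$. We set

$$\gamma_n(t)=-\frac1n\sum_{i=1}^n\log t^2(X_i),\qquad K(s,t)=\int s^2\log\frac{s^2}{t^2}\,d\mu,$$

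$$K(s,S_m)=\inf_{t\in S_m}K(s,t),\qquad a_n(s)=\inf_m\{K(s,S_m)+pen(m)\}.$$

This contrast is twice that of BBM, so that Akaike's criterion corresponds to $pen(m)=D_m/n$. Let $\Psi_m$ be the sum of the squares of the elements of an orthonormal basis of $\bar S_m$. The following condition is used only in part (iii) of the theorem.

**Lind($\tau$) (Lindeberg)** *For every $m$,* $\displaystyle\int\Psi_m\mathbf 1_{\{0<\tau ns^2<\Psi_m\}}\,d\mu\le\tau D_m$.

**Theorem 2** *The following statements hold for every $n$, every $s$ and every list of sieves as above.*

*(i) If $0<\lambda<b<1$ and $pen(m)\ge[-D_m\log(1-b)+\Delta_m]/(\lambda n)$ for all $m$, then*

$$\mathbb E[d^2(s,\hat s)]\le\frac b{b-\lambda}\left[a_n(s)+\frac{\log\Sigma}{\lambda n}\right].$$

*(ii) There are numerical constants $\kappa_0\in(0,1)$ and $\kappa$ such that, if $pen(m)\ge(\kappa_0D_m+\kappa\Delta_m)/n$ for all $m$, then*

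$$\mathbb E[d^2(s,\hat s)]\le\kappa\left[a_n(s)+\frac{\log\Sigma}n\right].$$

*(iii) For each $\theta>1/2$ there are positive constants $\tau$ and $C$, depending only on $\theta$, such that if* **Lind($\tau$)** *holds and $pen(m)\ge(\theta D_m+C\Delta_m)/n$ for all $m$, then*

$$\mathbb E[d^2(s,\hat s)]\le C\left[a_n(s)+\frac{\log\Sigma}n\right].$$

For example, take $\Sigma=1$, $\lambda=1/4$ and $b=1/2$. Then the penalty $(3D_m+4\Delta_m)/n$ gives $\mathbb E[d^2(s,\hat s)]\le2a_n(s)$. Part (i) allows any coefficient of $D_m/n$ larger than one. Part (ii) goes below one, which has the following consequence.

**Corollary 1** *Suppose that the list contains at most $N(D)$ sieves of dimension $D$, where $\log N(D)=o(D)$. Then the estimator selected by Akaike's criterion satisfies, for all $n$ and $s$,*

$$\mathbb E[d^2(s,\hat s)]\le C\inf_m\left\{K(s,S_m)+\frac{D_m}n\right\},$$

*where $C$ depends only on the function $N$. The same bound holds for $pen(m)=\theta D_m/n$ with $\theta>1/2$, under* **Lind($\tau$)** *for a suitable $\tau=\tau(\theta)$, with $C$ depending also on $\theta$.*

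To obtain it, take $\Delta_m$ to be a small multiple of $D_m$. Then apply (ii), or (iii) with a coefficient between $1/2$ and $\theta$.

**Remark:** The constants produced by our proofs of (ii) and (iii) are poor, and our $\kappa_0$ is extremely close to one. We do not determine the best value of $\kappa_0$; Section 3.2 shows that it exceeds $0.57$. Our results also leave aside the continuously parametrized nonlinear sieves of BBM, such as neural nets.

### 2.4 A criterion with a Hellinger bias term

The term $K(s,S_m)$ may be infinite while $d(s,S_m)$ is small. The $\rho$-estimator of Baraud and Birgé (2018) avoids this difficulty. We normalize their statistic so that it agrees to first order with the log-likelihood ratio:

$$T(u,t)=\frac4n\sum_{i=1}^n\frac{t-u}{t+u}(X_i)\quad(0/0=0),$$

$$\Upsilon(m,u)=pen(m)+\sup_{m'}\sup_{t\in S_{m'}}[T(u,t)-pen(m')].$$

Let $(\tilde m,\tilde s)$, with $\tilde s\in S_{\tilde m}$, be a measurable minimizer of $\Upsilon$ up to $1/n$.

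**Theorem 3** *With the penalty of Theorem 2 (ii),*

$$\mathbb E[d^2(s,\tilde s)]\le\kappa'\left[\inf_m\{d^2(s,S_m)+pen(m)\}+\frac{\log\Sigma}n\right].$$

*If instead $\Sigma=1$ and $pen(m)\ge(3D_m+4\Delta_m)/n$, then*

$$\mathbb E[d^2(s,\tilde s)]\le\inf_m\{28\,d^2(s,S_m)+4\,pen(m)\}+2/n .$$

### 2.5 The ideas behind Theorem 2

The product $\prod_it(X_i)$ is a linear function of the tensor $t^{\otimes n}$. One application of the Cauchy-Schwarz inequality therefore bounds it over a whole sieve, and this gives (i).

That bound stops exactly at Akaike's constant, because it does not exploit the curvature of the logarithm. We show that this curvature always removes a fixed fraction of the bound on the expected maximal log-likelihood ratio, and nearly one half of it under the Lindeberg condition. A concentration inequality then transfers the gain from the mean to the Laplace transform.

## 3 Examples and lower bounds

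### 3.1 Bases without localization

Suppose that $\mu$ is a probability and that $\Psi_m\le\Phi^2D_m$ for all $m$. BBM verify this for trigonometric polynomials, regular piecewise polynomials and eigenspaces of the Laplacian on a compact manifold. The integral in **Lind($\tau$)** is then at most

$$\Phi^2D_m\;\mu\left(0<s^2<\frac{\Phi^2D_m}{\tau n}\right).$$

If $\sup_mD_m=o(n)$, the condition therefore holds for each fixed $s$ and $\tau$ once $n$ is large. The density need not be bounded above or away from zero.

Consider in particular the nonnegative trigonometric polynomials of degree at most $m$ and norm one, for $m\ge0$. Proposition 1 of BBM gives

$$K(s,S_m)\wedge1\le12\inf_{t\in\bar S_m}\|s-t\|_\infty^2 .$$

Let $s$ be periodic with Hölder smoothness $\beta>0$. By Jackson's theorem, Corollary 1 and the bound $d^2\le2$, Akaike's criterion attains the rate $n^{-2\beta/(2\beta+1)}$ without a logarithmic factor.

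### 3.2 How small can the penalty be?

Let $\mu$ be Lebesgue measure on $[0,1]$, let $s\equiv1$, and let $n=\nu D$ for a fixed integer $\nu\ge1$. We use two sieves: the constant function, and the regular histograms with $D$ cells. Take $\Delta_m=0$, $\Sigma=2$ and $pen(m)=\theta D_m/n$ with $\theta\geq0$, so that $a_n(s)=\theta/n$. Set $g(\nu)=\mathbb E[N\log(N/\nu)]$, where $N$ is Poisson with mean $\nu$.

**Proposition 1** *If $\theta<g(\nu)$, then $\liminf_{D\to\infty}\mathbb E[d^2(s,\hat s)]\ge e^{-\nu}$. Consequently Theorem 2 (ii) is false for $\kappa_0\le0.57$. Theorem 2 (iii) is false for $\theta<1/2$, whatever $\tau$ and $C$.*

**Proof:** Let $N_1,\dots,N_D$ be the cell counts. The maximal log-likelihood ratio of the histograms is $\sum_j\phi(N_j)$, where $\phi(k)=k\log(k/\nu)-k+\nu\ge0$.

The counts are exchangeable, and $(N_1,N_2)$ converges in law to a pair of independent copies of $N$. Hence $D^{-1}\sum_jf(N_j)\to\mathbb Ef(N)$ in quadratic mean for every bounded $f$. Taking for $f$ a truncation of $\phi$ shows that the histograms are selected with probability tending to one. On that event $d^2(s,\hat s)$ is at least the proportion of empty cells, which tends to $e^{-\nu}$.

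We have $g(1)\ge e^{-1}\sum_{k=2}^6\log k/(k-1)!>0.57$. The central limit theorem and Fatou's lemma give $\liminf_{\nu\to\infty}g(\nu)\ge1/2$. Finally, **Lind($\tau$)** holds as soon as $\nu\ge1/\tau$. $\square$

## 4 Proofs of the main results

### 4.1 From one sieve to the whole list

The following summation argument goes back to Barron and Cover (1991).

**Proposition 2** *Let $\lambda,\varepsilon>0$ and $c_0\ge0$. Suppose that for each $m$ there is a random variable $Y_m$ such that, almost surely,*

$$n[\gamma_n(s)-\gamma_n(t)+\varepsilon d^2(s,t)]\le Y_m\quad\text{for all }t\in S_m,$$

*and such that $\log\mathbb Ee^{\lambda Y_m}\le\lambda[n\,pen(m)+c_0]-\Delta_m$. Then $U=\sup_m[Y_m-n\,pen(m)]$ satisfies*

$$\mathbb Ee^{\lambda U}\le\Sigma e^{\lambda c_0},\qquad \mathbb EU\le c_0+\lambda^{-1}\log\Sigma .$$

*Moreover, for all $m$ and $t\in S_m$,*

$$\varepsilon d^2(s,\hat s)\le\gamma_n(t)-\gamma_n(s)+pen(m)+U/n. \tag{4.1}$$

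**Proof:** Bound the supremum of the exponentials by their sum, and then use Jensen's inequality. Inequality (4.1) holds for $(m,t)=(\hat m,\hat s)$ by the definition of $U$, and this pair minimizes its right-hand side. $\square$

### 4.2 Convex contrasts

**Proof of Theorem 1:** Place the origin at $s$ and set

$$L(t)=n\eta[\gamma_n(s)-\gamma_n(t)],\qquad |t|^2=n\eta k'd^2(s,t),\qquad r=k''/k'\geq1 .$$

Then $L$ is concave, $\mathbb Ee^{L(t)}\le e^{-|t|^2}$ and $\mathbb Ee^{-L(t)}\le e^{r|t|^2}$.

Let $\mathcal C$ be the convex hull of $S_m\cup\{0\}$, and let $D\le D_m+1$ be its dimension. If $D=0$ we take $Y_m=0$. Otherwise we integrate with respect to Lebesgue measure on the span of $\mathcal C$. The process $L$ is continuous, hence jointly measurable, on the relative interior of $\mathcal C$, and the boundary is negligible. Put $I(x)=\int_{\mathcal C}e^{-x|u|^2}du$ and

$$J_1=\int_{\mathcal C}e^{L(v)+|v|^2/2}\,dv,\qquad J_2=\int_{\mathcal C}e^{-L(u)/2+|u|^2/2-2r|u|^2}\,du .$$

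We have $\mathbb EJ_1\le I(1/2)$ and $\mathbb EJ_2\le I(r)$. Since $\mathcal C/\sqrt{2r}\subset\mathcal C$, we also have $I(1/2)\le(2r)^{D/2}I(r)$.

For $t,u\in\mathcal C$, the point $v=(t+u)/2$ lies in $\mathcal C$, and $|t|^2\le(2|v|+|u|)^2\le5(|v|^2+|u|^2)$. By concavity,

$$\frac{L(t)}2+\frac{|t|^2}{10}+\frac{L(u)}2-\frac{|u|^2}2\le L(v)+\frac{|v|^2}2 .$$

Taking exponentials and integrating in $u$ gives

$$e^{L(t)/2+|t|^2/10}\int_{\mathcal C}e^{L(u)/2-|u|^2/2}\,du\le2^DJ_1 .$$

By the Cauchy-Schwarz inequality, the integral on the left is at least $I(r)^2/J_2$. Define $Y_m$ by $e^{\eta Y_m/2}=2^DJ_1J_2/I(r)^2$. Then $L(t)+|t|^2/5\le\eta Y_m$ on $\mathcal C$, and

$$\mathbb Ee^{\eta Y_m/4}\le\frac{(2^D\,\mathbb EJ_1\,\mathbb EJ_2)^{1/2}}{I(r)}\le(8r)^{D/4}.$$

Proposition 2 therefore applies with $\lambda=\eta/4$, $\varepsilon=k'/5$ and $c_0=0$.

For a fixed $t\in S_m$, let $W=n[\gamma_n(t)-\gamma_n(s)-k''d^2(s,t)]$. Then $\mathbb Ee^{\eta W}\le1$, and Hölder's inequality gives $\mathbb Ee^{\eta(U+W)/5}\le\Sigma^{4/5}$. Combining this with (4.1) and optimizing over $m$ and $t$ proves the first bound. The second follows from Jensen's inequality. $\square$

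### 4.3 Maximum likelihood

Fix $m$. Let $\varphi_0=s,\varphi_1,\dots,\varphi_p$ be an orthonormal basis of $V=\bar S_m+\mathbb Rs$, so that $p\le D_m$. Let $\mathcal T$ be the compact set of nonnegative elements of $V$ with norm one. It contains $s$ and $S_m$. After discarding a single null set for $s^2\mu$, we may assume that $s>0$, that linear relations in $V$ hold pointwise, and that all $t\in\mathcal T$ are pointwise nonnegative.

For $0<\alpha\le1$ and $u\ge-1$, put $f_\alpha(u)=(2/\alpha)\log(1+\alpha u)$. This is nonincreasing in $\alpha$. With $u_t=t/s-1$, define

$$\ell_\alpha(t)=\sum_{i=1}^nf_\alpha(u_t(X_i)),\qquad Y(\alpha,\varepsilon)=\sup_{t\in\mathcal T}[\ell_\alpha(t)+\varepsilon nd^2(s,t)],\qquad Z_\alpha=Y(\alpha,0).$$

Then $Z_\alpha\ge0$ and $n[\gamma_n(s)-\gamma_n(t)]=\ell_1(t)\le\ell_\alpha(t)$. Finally, with $|\cdot|$ now denoting the Euclidean norm, set

$$z_i=\left(\frac{\varphi_j}{s}(X_i)\right)_{1\le j\le p},\qquad \Lambda(\tau)=\mathbb E\left[|z_1|^2\mathbf 1_{\{|z_1|^2>\tau n\}}\right].$$

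In the next three lemmas $D$ is any real number with $D\ge p\vee1$.

**Lemma 1** *For $0<\lambda<b<1$, $\ \mathbb E\exp[\lambda Y(\lambda,1-\lambda/b)]\le(1-b)^{-D}$. In particular,*

$$\log\mathbb Ee^{\lambda Y(\lambda,1/2)}\le3\lambda D\quad\text{for }0<\lambda\le1/4. \tag{4.2}$$

**Lemma 2** *(a) If $1/2\le\alpha<1$, $0<\tau\le1$ and $\Lambda(\tau)\le\tau D$, then*

$$\mathbb EZ_\alpha\le\left[\frac1{1+\alpha}+9\tau^{1/4}\right]D .$$

*(b) There is a numerical constant $\delta\in(0,1)$ such that $\mathbb EZ_{1/2}\le(1-\delta)D$ in all cases.*

**Lemma 3** *Let $1/2\le\alpha<1$ and $c_\alpha=64/(1-\alpha)^2$. For $0<\lambda\le1/(2c_\alpha)$,*

$$\log\mathbb Ee^{\lambda Z_\alpha}\le\lambda\,\mathbb EZ_\alpha+6c_\alpha\lambda^2D .$$

**Proof of Theorem 2:** In each case we apply Proposition 2 and take expectations in (4.1), using $\mathbb E[\gamma_n(t)-\gamma_n(s)]=K(s,t)$.

Part (i) follows from Lemma 1, with $D=D_m$, $\varepsilon=1-\lambda/b$, $Y_m=Y(\lambda,\varepsilon)$ and $c_0=0$.

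For the other parts, suppose that $\mathbb EZ_\alpha\le\rho D$ for some $\alpha\in[1/2,1)$, and let $\theta>\rho$. For $\lambda\le1/(2c_\alpha)$ and $\varepsilon<1/2$ we have $\ell_\alpha\le\ell_\lambda$, hence

$$Y(\alpha,\varepsilon)\le(1-2\varepsilon)Z_\alpha+2\varepsilon Y(\lambda,1/2).$$

Hölder's inequality, Lemma 3 and (4.2) give

$$\log\mathbb Ee^{\lambda Y(\alpha,\varepsilon)}\le\lambda D(\rho+6c_\alpha\lambda+6\varepsilon)\le\lambda\theta D, \tag{4.3}$$

for positive $\lambda$ and $\varepsilon$ that depend only on $\alpha$ and $\theta-\rho$. We take $Y_m=Y(\alpha,\varepsilon)$.

For (ii), Lemma 2 (b) allows $\alpha=1/2$, $D=D_m$, $\rho=1-\delta$ and $\theta=\kappa_0=1-\delta/2$. The result follows with $c_0=0$ and $\kappa=1/(\lambda\varepsilon)$.

For (iii), choose $\alpha\in[1/2,1)$ and $\tau\le1/2$ such that $\rho=(1+\alpha)^{-1}+9(2\tau)^{1/4}<\theta$. Let $\varphi_*$ complete an orthonormal basis of $\bar S_m$ into one of $V$, with $\varphi_*=0$ if $s\in\bar S_m$. Then

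$$|z_1|^2\le\frac{\Psi_m+\varphi_*^2}{s^2}(X_1).$$

For $x,y\ge0$ we have $(x+y)\mathbf 1_{\{x+y>2\tau n\}}\le2x\mathbf 1_{\{x>\tau n\}}+2y$. Thus **Lind($\tau$)** implies

$$\Lambda(2\tau)\le2\tau D_m+2=2\tau D,\qquad\text{where }D=D_m+1/\tau .$$

By Lemma 2 (a), inequality (4.3) holds with this $D$, and Proposition 2 applies with $c_0=\theta/\tau$. Since $\theta/n\le a_n(s)$, we may take $C=(1+1/\tau)/(\lambda\varepsilon)$. $\square$

### 4.4 The robust criterion

**Proof of Theorem 3:** We first show that for $x,y\ge0$,

$$\frac{y-x}{y+x}\le\log\frac{1+y}2+\frac{1-x}2+\frac32(1-x)^2. \tag{4.4}$$

The case $x=y=0$ is clear. Otherwise let $q=(y-1)/(y+1)\in[-1,1)$. Then

$$\log\frac{1+y}2=-\log(1-q)\ge q+\frac{q^2}4 .$$

If $x\le1$, then $(y+x)(y+1)\ge y(1+\sqrt x)^2\ge y(1+3x)$, so that

$$\frac{y-x}{y+x}-q=\frac{2y(1-x)}{(y+x)(y+1)}\le\frac{2(1-x)}{1+3x}\le\frac{1-x}2+\frac32(1-x)^2 .$$

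If $x>1$, regard the left-hand side of (4.4) as a function of $x$. Its derivative at $1$ is $-(1-q^2)/2$, and its second derivative is at most $1$ on $[1,\infty)$. Since $2(x-1)q^2\le q^2+(x-1)^2$, it is at most $q+q^2/4+(1-x)/2+3(1-x)^2/4$. This proves (4.4).

Under either penalty of the theorem, the proof of Theorem 2 supplies variables $Y_m=Y(\alpha,\varepsilon)$ with $\alpha\le1/2$ and $c_0=0$. For the second penalty we use $\alpha=\lambda=1/4$ and $\varepsilon=1/2$. Fix $m$ and $u\in S_m$, and set

$$x_i=\frac us(X_i),\qquad F=\frac1n\sum_{i=1}^n[2(1-x_i)+6(1-x_i)^2].$$

Then $\mathbb EF\le7d^2(s,u)$. By (4.4), for all $m'$ and $t\in S_{m'}$,

$$T(u,t)-pen(m')\le\frac{\ell_{1/2}(t)}n+F-pen(m')\le\frac Un+F-\varepsilon d^2(s,t).$$

Write $G=U/n+F+pen(m)$. The last display gives $\Upsilon(m,u)\le G$. Together with the antisymmetry of $T$, it also gives

$$\Upsilon(\tilde m,\tilde s)\ge pen(\tilde m)-T(u,\tilde s)-pen(m)\ge\varepsilon d^2(s,\tilde s)-G .$$

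Hence $\varepsilon d^2(s,\tilde s)\le2G+1/n$. Taking expectations proves both statements, the term $1/n$ being absorbed by the penalty in the first. $\square$

## 5 Appendix

**Proof of Lemma 1:** For $\beta\in\mathbb R^{p+1}$, expand

$$\prod_{i=1}^n\sum_{j=0}^p\beta_j\varphi_j(x_i)=\sum_{k}\binom nk^{1/2}\beta^k\,e_k(x_1,\dots,x_n).$$

Here $k=(k_0,\dots,k_p)$ runs over the multi-indices with sum $n$, and $\binom nk$ is the multinomial coefficient. The function $e_k$ is $\binom nk^{-1/2}$ times a sum of $\binom nk$ distinct products $\prod_i\varphi_{j_i}(x_i)$. These products are orthonormal in $\mathbb L^2(\mu^{\otimes n})$, so $e_k$ has norm one.

By the Cauchy-Schwarz inequality and the multinomial theorem,

$$\prod_{i=1}^n\Bigg[\sum_{j=0}^p\beta_j\frac{\varphi_j}s(X_i)\Bigg]^2\le\Bigg(\beta_0^2+\frac1b\sum_{j\ge1}\beta_j^2\Bigg)^n M,\qquad M=\frac{\sum_kb^{k_1+\dots+k_p}e_k^2(X_1,\dots,X_n)}{\prod_is^2(X_i)} .$$

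Summing geometric series gives $\mathbb EM\le(1-b)^{-p}$.

Take for $\beta$ the coordinates of $(1-\lambda)s+\lambda t$, and put $\omega=d^2(s,t)/2=1-\langle s,t\rangle$. The left-hand side above is then $e^{\lambda\ell_\lambda(t)}$, and

$$\beta_0^2+\frac1b\sum_{j\ge1}\beta_j^2=(1-\lambda\omega)^2+\frac{\lambda^2}b(2\omega-\omega^2)\le1-\lambda\left(1-\frac\lambda b\right)d^2(s,t).$$

Therefore $\exp[\lambda Y(\lambda,1-\lambda/b)]\le M$. For (4.2), take $b=2\lambda$. $\square$

The other two proofs use Huber's function $H_h(u)=u^2-(|u|-h)_+^2$, for $h>0$. It is even, convex and $2h$-Lipschitz, with $|H_h'(u)|=2(|u|\wedge h)$. Since $(|u|-h)_+\le u^2/(4h)$,

$$u^2-\frac{u^4}{16h^2}\le H_h(u)\le u^2. \tag{5.1}$$

The function $\sqrt{H_h}$ is concave and increasing on $[0,\infty)$, hence subadditive.

**Proof of Lemma 2:** Fix $h\in(0,1]$ and write $H=H_h$. For a random variable $w$, put $\mathcal N(w)=(n\mathbb EH(w))^{1/2}$. By Minkowski's inequality, $\mathcal N$ satisfies the triangle inequality. So does its analogue $(\sum_i\mathbb EH(w_i))^{1/2}$ for random vectors.

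Let $\xi_i=(1,z_i)$ and $\bar z=(0,n^{-1}\sum_iz_i)$. Orthonormality gives

$$\mathbb Ez_1=0,\qquad \mathbb E(e\cdot\xi_1)^2\le|e|^2\ \text{ for }e\in\mathbb R^{p+1},\qquad n\mathbb E|\bar z|^2=\mathbb E|z_1|^2\le D .$$

*Step 1: the effect of curvature.* Let $v$ be the coordinate vector of $t-s$, for $t\in\mathcal T$. Then $u_t(X_i)=v\cdot\xi_i$ and $v_0=-|v|^2/2$. With $\chi(u)=2u-f_\alpha(u)$, it follows that

$$\ell_\alpha(t)=n|\bar z|^2-n|v-\bar z|^2-\sum_i\chi(v\cdot\xi_i).$$

Since $\chi'(u)=2\alpha u/(1+\alpha u)$, we have $\chi\ge cH$ on $[-1,\infty)$, where $c=\alpha/(1+h)<1$.

Let $\hat v$ correspond to a measurable maximizer of $\ell_\alpha$, and set

$$\hat e=\hat v-\bar z,\qquad P^2=\mathbb E\sum_iH(\hat v\cdot\xi_i),\qquad Q^2=n\mathbb E|\hat e|^2 .$$

Then

$$0\le\mathbb EZ_\alpha\le\mathbb E|z_1|^2-Q^2-cP^2. \tag{5.2}$$

*Step 2: a lower bound involving $P$ and $Q$.* We use the contraction principle with an additive term [Meir and Zhang (2003), Lemma 5]. It states that if the $r_i$ are independent random signs, $F$ is $l$-Lipschitz and $\pi$ is any function, then

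$$\mathbb E\sup_e\Big[\sum_ir_iF(e\cdot\xi_i)+\pi(e)\Big]\le\mathbb E\sup_e\Big[l\sum_ir_i\,e\cdot\xi_i+\pi(e)\Big].$$

Since $\mathbb EH(e\cdot\xi_1)\le|e|^2$, symmetrization and contraction give, for every $x>0$,

$$\begin{aligned}\mathbb E\sup_e\Big[\sum_iH(e\cdot\xi_i)-(1+x)n|e|^2\Big]&\le\mathbb E\sup_e\Big[2\sum_ir_iH(e\cdot\xi_i)-xn|e|^2\Big]\\&\le\mathbb E\sup_e\Big[4h\sum_ir_i\,e\cdot\xi_i-xn|e|^2\Big]\\&=\frac{4h^2\,\mathbb E|\xi_1|^2}x\le\frac{8h^2D}x .\end{aligned}$$

Optimizing in $x$ yields $\mathbb E\sum_iH(\hat e\cdot\xi_i)\le Q^2+6hQ\sqrt D$. Let $\zeta=\bar z\cdot\xi_1=n^{-1}\sum_jz_1\cdot z_j$. As $\bar z=\hat v-\hat e$, the triangle inequality gives

$$\mathcal N(\zeta)\le P+\big(Q^2+6hQ\sqrt D\big)^{1/2}\le P+Q+3h\sqrt D. \tag{5.3}$$

*Step 3: proof of (a).* Take $h=\tau^{1/4}$, and set

$$z_i'=z_i\mathbf 1_{\{|z_i|^2\le\tau n\}},\qquad z_i''=z_i-z_i',\qquad g=\mathbb Ez_1'=-\mathbb Ez_1'',\qquad \Gamma=\mathbb E[z_1'z_1'^{\,T}].$$

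The eigenvalues of $\Gamma$ lie in $[0,1]$. Moreover $\operatorname{tr}\Gamma\le\tau n$ and $|g|^2\le\tau(n\wedge D)$. Write $\zeta\mathbf 1_{\{|z_1|^2\le\tau n\}}=w_1+w_2+w_3$, where

$$w_1=\frac1n\sum_{j\ge2}z_1'\cdot(z_j'-g),\qquad w_2=\frac1n\sum_{j\ge2}z_1'\cdot(z_j''+g),\qquad w_3=\frac{|z_1'|^2}n .$$

We have $n\mathbb Ew_2^2\le\Lambda(\tau)\le\tau D$ and $n\mathbb Ew_3^2\le\tau D$. For the first term,

$$D\ge n\mathbb Ew_1^2=\frac{n-1}n\left(\operatorname{tr}\Gamma^2-g^T\Gamma g\right)\ge\operatorname{tr}\Gamma^2-2\tau D .$$

Given $z_1$, the variable $w_1$ is a sum of independent centered terms bounded by $2\tau$, with total variance $\sigma^2\le\tau$. Its conditional fourth moment is at most $3\sigma^4+4\tau^2\sigma^2\le7\tau\sigma^2$. By (5.1),

$$\mathcal N(w_1)^2\ge\operatorname{tr}\Gamma^2-3h^2D .$$

It follows that

$$\mathcal N(\zeta)\ge\mathcal N(w_1)-\mathcal N(w_2)-\mathcal N(w_3)\ge(\operatorname{tr}\Gamma^2)^{1/2}-4h\sqrt D .$$

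By (5.3), $P+Q\ge(\operatorname{tr}\Gamma^2)^{1/2}-7h\sqrt D$, and hence $(P+Q)^2\ge\operatorname{tr}\Gamma^2-14hD$.

Now $Q^2+cP^2\ge c(P+Q)^2/(1+c)$ and $\mathbb E|z_1|^2\le\operatorname{tr}\Gamma+hD$. Therefore (5.2) gives

$$\mathbb EZ_\alpha\le\operatorname{tr}\Big(\Gamma-\frac c{1+c}\Gamma^2\Big)+8hD\le\frac D{1+c}+8hD\le\frac D{1+\alpha}+9hD .$$

The second inequality holds because $x-cx^2/(1+c)$ is increasing on $[0,1]$.

*Step 4: proof of (b).* Let $\alpha=1/2$ and $\tau_0=36^{-4}$. If $\Lambda(\tau_0)\le\tau_0D$, part (a) gives $\mathbb EZ_{1/2}\le11D/12$.

Otherwise take $h=1$, so that $c=1/4$. Since $\mathbb E[\zeta\mid z_1]=|z_1|^2/n$, and $H_1(x)\ge\tau_0x$ for $x>\tau_0$, Jensen's inequality gives

$$\mathcal N(\zeta)^2\ge n\mathbb EH_1(|z_1|^2/n)\ge\tau_0\Lambda(\tau_0)\ge\tau_0^2D .$$

Write $Q^2+P^2/4=\delta'D$. By (5.2), $\delta'\le1$ and $\mathbb EZ_{1/2}\le(1-\delta')D$. The first inequality in (5.3) gives

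$$\tau_0\le2\sqrt{\delta'}+\big(\delta'+6\sqrt{\delta'}\big)^{1/2}\le5\,\delta'^{1/4}.$$

Both cases are thus covered by $\delta=(\tau_0/5)^4$. $\square$

**Proof of Lemma 3:** Write $Z=Z_\alpha$, $f=f_\alpha$, $H=H_1$ and $Y=Y(\lambda,1/2)$. Note that $\lambda\le1/4$. By Lemma 1, $\mathbb Ee^{Z/2}<\infty$, so the entropy

$$\mathcal E=\mathbb E[\lambda Ze^{\lambda Z}]-\mathbb Ee^{\lambda Z}\log\mathbb Ee^{\lambda Z}$$

is finite. Let $Z_i'$ be the value of $Z$ when $X_i$ is replaced by an independent copy $X_i'$, and let $x_i=\lambda(Z-Z_i')_+$. The symmetrized modified logarithmic Sobolev inequality [Boucheron, Lugosi and Massart (2013), Theorem 6.15] states that

$$\mathcal E\le\sum_i\mathbb E\left[e^{\lambda Z}x_i(1-e^{-x_i})\right]. \tag{5.4}$$

Let $\hat t$ maximize $\ell_\alpha$, and put $\hat u=u_{\hat t}$. Then $Z-Z_i'\le f(\hat u(X_i))-f(\hat u(X_i'))$, so that

$$x_i(1-e^{-x_i})\le H(x_i)\le2H\big(\lambda f(\hat u(X_i))\big)+2H\big(\lambda f(\hat u(X_i'))\big). \tag{5.5}$$

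We have $|f(u)|\le2|u|/(1-\alpha)$ for $u\ge-1$. The expectation of the last term of (5.5) with respect to $X_i'$ is therefore at most $8\lambda^2d^2(s,\hat t)/(1-\alpha)^2$.

For the other term we claim that

$$H(\lambda f(u))\le\frac{32\lambda^2}{1-\alpha}\,[f_\lambda(u)-f(u)]\quad\text{for }u\ge-1. \tag{5.6}$$

Both sides vanish at $0$, and their derivatives have the sign of $u$. The derivative of the left-hand side has absolute value $2\lambda^2f'(u)(|f(u)|\wedge\lambda^{-1})$. On the other hand,

$$|f_\lambda'(u)-f'(u)|=f'(u)\frac{(\alpha-\lambda)|u|}{1+\lambda u}\ge\frac{f'(u)}8\left(|u|\wedge\lambda^{-1}\right)\ge\frac{1-\alpha}{16}f'(u)\left(|f(u)|\wedge\lambda^{-1}\right).$$

This proves (5.6).

Combining (5.4), (5.5) and (5.6), and using $\ell_\lambda(\hat t)\ge Z\ge0$, we get

$$\mathcal E\le c_\alpha\lambda^2\,\mathbb E\left[e^{\lambda Z}\left(\ell_\lambda(\hat t)-Z+\frac n2d^2(s,\hat t)\right)\right]\le c_\alpha\lambda\,\mathbb E\left[e^{\lambda Z}\lambda Y\right].$$

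We finish with the usual decoupling step of the entropy method. The variational formula for entropy and (4.2) give

$$\mathbb E[e^{\lambda Z}\lambda Y]\le\mathcal E+\mathbb Ee^{\lambda Z}\log\mathbb Ee^{\lambda Y}\le\mathcal E+3\lambda D\,\mathbb Ee^{\lambda Z}.$$

Since $c_\alpha\lambda\le1/2$, it follows that $\mathcal E\le6c_\alpha\lambda^2D\,\mathbb Ee^{\lambda Z}$. This says that the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda Z}$ is at most $6c_\alpha D$. That function tends to $\mathbb EZ$ as $\lambda\to0$, and integration completes the proof. $\square$
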